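# A deterministic one-layer recurrent neural network that concentrates on global minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a one-layer recurrent neural network for the global solution of nonconvex programs whose feasible region lies in a known ball. The network is a Lipschitz autonomous differential equation for the decision vector. It reads only function values and gradients at the current state, and it uses no noise, memory, schedule or knowledge of the optimal value. Suppose that there are $n\ge3$ variables, the data are real analytic, and the critical set has dimension at most $n-2$. Then almost every trajectory starting in the ball spends an asymptotically full fraction of its time near the global solution set. From a uniformly random initial state, the state converges to that set in probability. No constraint qualification is needed, and one hidden neuron removes the condition on the critical set. A variant attains an algebraic rate on smooth nondegenerate problems with a unique minimizer. We also prove that no one-layer network has these properties for $n\le2$, and that the hidden neuron cannot be saved. For the smooth nondegenerate class, ordinary convergence with bounded states requires at least $2n$ neurons, and $2n+1$ suffice when $n\ge3$.

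**Keywords:** Global optimization; Recurrent neural network; Nonconvex constraints; Model complexity

## 1. Introduction

We study the program

$$
\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}
$$

where $m\ge1$ and $f,g_i:\mathbb R^n\to\mathbb R$ are $C^\infty$ functions. We write $\mathcal F$ for the feasible region, $\mathcal G$ for the set of global minimizers and $f^*$ for the optimal value. Throughout, $\mathcal F$ is nonempty and contained in the open unit ball $\mathcal B$. This amounts to knowing a bound for $\mathcal F$ and rescaling.

Recurrent networks for optimization go back to Tank and Hopfield (1986). Nonconvex objectives were treated by Forti, Nistri, and Quincampoix (2006) and by Bian and Xue (2009), among others. Li, Yan, and Wang (2015) allowed nonconvex constraints in the one-layer model

$$
\dot x\in-\nabla f(x)-\frac1\sigma\,\partial\sum_{i=1}^m\max\{0,g_i(x)\}. \tag{2}
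$$

Their global optimality results require generalized convexity. They regarded unimodal problems as the solvability limit of the neurodynamic approach, and for that reason aimed at Karush–Kuhn–Tucker (KKT) points in general.

Dynamical methods that pass this limit use an additional resource. Collective neurodynamics uses several networks, stored solutions and random restarts (Yan, Fan, & Wang, 2017). Simulated annealing converges in probability by means of noise and a cooling schedule (Chiang, Hwang, & Sheu, 1987). State-dependent noise gives algebraic rates, using a schedule or the value $f^*$ (Engquist, Ren, & Yang, 2022, 2023). The time-homogeneous diffusions of Benaïm and Miclo (2024) converge to global minimizers of Morse functions, but they also need $f^*$.

This paper asks whether a single deterministic one-layer network can succeed with none of these resources. There is a natural objection. Near a local minimizer, such a network sees exactly what it would see if that point were globally optimal. Our network therefore leaves every minimizer, including the global ones. However, it lingers so much longer at lower values that eventually almost all of its time is spent near $\mathcal G$.

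The results are as follows. The terms are defined in Section 2.

1. For $n\ge3$, one fixed one-layer network converges to $\mathcal G$, in density and in probability, on every analytic problem whose critical set has dimension at most $n-2$ (Theorem 1). The minimizers may be degenerate or nonisolated, and they need not be KKT points.
2. For $n\ge2$, one hidden neuron extends this to every analytic problem in which $f$ is nonconstant and no $g_i$ vanishes identically (Corollary 1). Without a hidden neuron this is impossible (Theorem 4).
3. For $n\ge3$, a second one-layer network has an algebraic rate on all regular problems (Theorem 2). For $n\le2$, every one-layer network fails on some regular polynomial problem (Theorem 3).
4. Ordinary convergence on all regular problems, with bounded states, requires at least $2n$ neurons when $n\ge2$. For $n\ge3$, $2n+1$ neurons suffice (Theorem 5).

These results concern solvability, and we make no claim of practical efficiency. The networks scan the ball at a variable speed, and they may leave the feasible region infinitely often.

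Several ingredients have precedents. Searching along dense curves is a known device (Mora & Cherruault, 1997), and Stephens and Baritompa (1998) showed that methods using local information must sample densely. Competition between slow fixed points is studied in infinite ergodic theory; see Andersson and Guihéneuf (2022) for flows on the two-torus and Coates, Melbourne, and Talebi (2024) for intermittent maps. Our fixed-time estimate is in the spirit of the stretching argument of Kochergin (1975). Ergodic flows in dimension at least three are classical (Anosov, 1974), and our scanning field adapts the torus trick of Kirby (1969).

Section 2 collects definitions and cited facts. Section 3 constructs a residual function and a scanning field. Section 4 defines and analyzes the networks, and Section 5 proves the impossibility results. Section 6 gives two examples, and Section 7 concludes.

## 2. Preliminaries

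We write $|E|$ for Lebesgue measure and $E_r$ for the closed $r$-neighborhood of a set $E$. The letters $c,C$ denote positive constants that may depend on the problem and may change from line to line. Let

$$J(x)=\big(f,\nabla f,g_1,\nabla g_1,\dots,g_m,\nabla g_m\big)(x).$$

**Definition 1.** A *one-layer network* is an equation $\dot x=\Phi(x,J(x))$ in $\mathbb R^n$, where $\Phi$ is locally Lipschitz and is the same for all problems with given $n$ and $m$.

**Definition 2.** Let $x(0)$ be uniformly distributed in $\mathcal B$. The state converges to $\mathcal G$ *in density* if, almost surely, for every $\varepsilon>0$,

$$|\{t\in[0,T]:\operatorname{dist}(x(t),\mathcal G)>\varepsilon\}|=o(T).$$

It converges to $\mathcal G$ *in probability* if $\Pr(\operatorname{dist}(x(t),\mathcal G)>\varepsilon)\to0$ as $t\to\infty$, for every $\varepsilon>0$.

The initial state is the only source of randomness. Convergence in probability means that a single reading of the state, at any sufficiently late prescribed time, is likely to be near a global minimizer.

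**Definition 3.** The *critical set* $\mathcal C$ consists of the feasible points at which $\nabla f$ and the gradients of the active constraints are linearly dependent. Problem (1) is *regular* if it has a unique global minimizer and the following hold at each point of $\mathcal C$:

- the active gradients are linearly independent;
- their Lagrange multipliers are nonzero;
- the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints.

These are the generalized critical points and the standard generic nondegeneracy conditions of Jongen, Jonker, and Twilt (1986). By the Fritz John conditions, $\mathcal G\subseteq\mathcal C\subseteq\mathcal F$. Hence $\mathcal G$ is the set of minimizers of $f$ on $\mathcal C$.

**Proposition 1.** *Let $R:\mathbb R^n\to[0,\infty)$ be $C^1$ and subanalytic, with nonempty compact zero set $Z$.*

(a) *On each compact set, $R\ge c\operatorname{dist}(\cdot,Z)^l$ for some $l>0$.*

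(b) *Near $Z$, $\|\nabla R\|\ge cR^{\vartheta}$ for some $\vartheta\in(0,1)$.*

(c) *$|Z_r|\le Cr^{\,n-\dim Z}$ for small $r$.*

Parts (a) and (c) follow from Theorems 6.4 and 0.1 of Bierstone and Milman (1988). Part (b) follows from Theorem 3.1 of Bolte, Daniilidis, and Lewis (2007) and compactness.

**Proposition 2** (Bochnak, Coste, & Roy, 1998, Proposition 2.6.4). *Let $u$ be a continuous semialgebraic function on a compact semialgebraic set, and let $w$ be continuous and semialgebraic on $\{u\ne0\}$. Then $u^jw$, extended by zero, is continuous for all large integers $j$.*

Let $\mathbb T=\mathbb R^n/\mathbb Z^n$. Let $\omega$ be the unit vector in the direction $(1,\xi,\dots,\xi^{n-1})$, where $\xi=2^{1/n}$. Taking norms in $\mathbb Q(\xi)$ gives $|\langle k,\omega\rangle|\ge c\|k\|^{1-n}$ for all $k\in\mathbb Z^n\setminus\{0\}$. The filling-time theorem for Diophantine flows therefore applies.

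**Proposition 3** (Bourgain, Golse, & Wennberg, 1998; see also Dumas & Fischler, 2021). *There is $C_0$ such that, for all $\theta\in\mathbb T$ and all small $\delta>0$, the segment $\theta+[0,C_0\delta^{1-n}]\omega$ passes within $\delta$ of every point of $\mathbb T$.*

We also need an upper bound for hitting probabilities. If $\theta$ is uniform in $\mathbb T$ and $0<r\le1\le S$, then

$$
\Pr\big(\theta+[0,S]\omega\text{ meets }E_r\big)\le 3S\,|E_{2r}|/r. \tag{3}
$$

Indeed, if the segment meets $E_r$, then one of $\lceil S/r\rceil+1$ equally spaced points on it lies in $E_{2r}$. Each of these points is uniformly distributed.

## 3. Residual function and scanning field

Let $\Gamma(x)$ be the Gram determinant of the $m+1$ vectors

$$(\nabla f(x),0),\qquad(\nabla g_i(x),\,g_i(x)e_i),\quad i=1,\dots,m,$$

in $\mathbb R^n\times\mathbb R^m$. It is closely related to the least-squares multiplier estimate of Glad and Polak (1979). Define the residual

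$$
R(x)=\Gamma(x)+\sum_{i=1}^m\max\{0,g_i(x)\}^4. \tag{4}
$$

It is a locally Lipschitz function of $J(x)$ and a $C^3$ function of $x$. It is subanalytic when the data are analytic.

**Lemma 1.** *The zero set of $R$ is $\mathcal C$. If the problem is regular, then $\nabla^2R$ is positive definite at each point of $\mathcal C$, and $\mathcal C$ is finite.*

**Proof.** We have $\Gamma(x)=0$ exactly when some $(\lambda_0,\lambda)\ne0$ satisfies $\lambda_0\nabla f+\sum_i\lambda_i\nabla g_i=0$ and $\lambda_ig_i=0$ for all $i$. This proves the first assertion.

Let the problem be regular and let $\bar x\in\mathcal C$. Put

$$\Psi(x,\lambda)=\Big(\nabla f+\sum_i\lambda_i\nabla g_i,\ \lambda_1g_1,\dots,\lambda_mg_m\Big)(x).$$

The Gram determinant $\Gamma_0$ of the last $m$ vectors is positive near $\bar x$. There,

$$\Gamma(x)=\Gamma_0(x)\min_\lambda\|\Psi(x,\lambda)\|^2,$$

and the minimizer $\lambda(x)$ is continuous.

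Suppose that $(u,w)$ lies in the kernel of the Jacobian of $\Psi$ at $(\bar x,\lambda(\bar x))$. The last $m$ equations give $w_i=0$ for inactive constraints and $\langle\nabla g_i,u\rangle=0$ for active ones. Projecting the first $n$ equations onto the tangent space gives $u=0$. Linear independence then gives $w=0$.

The Jacobian is therefore invertible, so $\|\Psi(x,\lambda(x))\|\ge c\|x-\bar x\|$ near $\bar x$. Hence $R(x)\ge c\|x-\bar x\|^2$ there. The compact set $\mathcal C$ is discrete and thus finite. □

Next we transplant the linear flow of $\mathbb T$ into $\mathbb R^n$. Let $\Sigma\subset\mathbb T$ be the set of points with at least two coordinates equal to $1/2$, and let $U=\mathbb T\setminus\Sigma$. Note that $|\Sigma_r|\le Cr^2$.

**Lemma 2.** *Let $n\ge3$. There are a $C^3$ diffeomorphism $h$ from $U$ onto a bounded open set $\Omega\supset\operatorname{cl}\mathcal B$ and a smooth function $\varphi\ge0$ on $\mathbb T$, both depending only on $n$, with the following properties.*

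(a) *$\varphi$ vanishes on $\Sigma$, and $\varphi\ge c\operatorname{dist}(\cdot,\Sigma)^d$ for some $d=d(n)$.*

(b) *The vector field given by $X(h(\theta))=\varphi(\theta)Dh(\theta)\omega$ on $\Omega$, and by $X=0$ elsewhere, is Lipschitz on $\mathbb R^n$.*

**Proof.** Regard $\mathbb T$ as the algebraic set $(S^1)^n$, and let $Y$ be the union of its $n$ coordinate circles.

*Step 1: embedding a neighborhood of $Y$.* Since $n\ge3$, there are smooth embedded loops $c_i:\mathbb R/\mathbb Z\to\mathbb R^n$ that meet only at the origin and satisfy $c_i(s)=se_i$ near $s=0$. Choose smooth periodic vectors $v_{ij}(s)$, $j\ne i$, that complete $c_i'(s)$ to a basis and equal $e_j$ near $s=0$. This is possible because the normal bundle of the loop is orientable and $GL^+(n-1)$ is connected. Near the $i$th circle, set

$$\iota(\theta)=c_i(\theta_i)+\sum_{j\ne i}\theta_jv_{ij}(\theta_i).$$

These formulas agree near the origin. The map $\iota$ is injective on $Y$ and has invertible differential there, so it embeds a neighborhood of $Y$. On a smaller compact neighborhood, this property survives $C^1$-small perturbations. We may therefore take the components of $\iota$ to be trigonometric polynomials.

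*Step 2: shrinking $U$ into that neighborhood.* Use the coordinates $z_i=\tan\pi\theta_i\in\mathbb R\cup\{\infty\}$. On $U$ at most one of them is infinite. The function

$$\nu(z)=\Big(\sum_{i<j}z_i^2z_j^2\Big/\sum_iz_i^2\Big)^{1/2}$$

extends continuously to $U$ and smoothly to $U\setminus Y$, as one sees by using $1/z_i$ as a coordinate near $z_i=\infty$. It lies between constant multiples of the second largest $|z_i|$. Hence the sets $\{\nu<\varepsilon\}$ form a neighborhood basis of $Y$. Moreover, $\nu(\lambda z)=\lambda\nu(z)$ for $\lambda>0$.

Fix $\varepsilon$ such that $\iota$ embeds $\{\nu<\varepsilon\}$. Take a semialgebraic $C^3$ bijection $\chi:[0,\infty)\to[0,\varepsilon)$ that has positive derivative and is the identity near zero. Then

$$\psi(z)=\frac{\chi(\nu(z))}{\nu(z)}\,z$$

is the identity near $Y$ and is a $C^3$ diffeomorphism from $U$ onto $\{\nu<\varepsilon\}$. Its inverse is given by the same formula with $\chi^{-1}$. Let $h$ be $\iota\circ\psi$, followed by an affine map that makes the image contain $\operatorname{cl}\mathcal B$.

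*Step 3: extending the field.* Put

$$\varphi_0=\prod_{i<j}(\cos^2\pi\theta_i+\cos^2\pi\theta_j).$$

Every positive integer power of $\varphi_0$ satisfies (a). Since $h$ is semialgebraic, Proposition 2 bounds $Dh$, $D^2h$ and $(Dh)^{-1}$ by a constant times a negative power of $\varphi_0$.

Let $\varphi$ be a sufficiently high power of $\varphi_0$. Then $DX$ is bounded on $\Omega$, and $X(h(\theta))\to0$ as $\theta\to\Sigma$. If $x\to\operatorname{bd}\Omega$, then $h^{-1}(x)\to\Sigma$. Thus $X$ is continuous, vanishes off $\Omega$, and has bounded derivative on $\Omega$. Restricting it to line segments proves (b). □

## 4. Model analysis

Let

$$a(u)=1+\frac1{1+e^u}.$$

This function is strictly decreasing and takes values in $(1,2)$. The proposed network is

$$
\dot x=v(x)X(x), \tag{5}
$$

with one of the two gains

$$
v=\exp\big(-\exp(L^{a(f)})\big),\qquad L=\log(1+1/R), \tag{6}
$$

$$
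v=R^{\,k+a(f)},\qquad 2k=\max\{3n+11,\ (n-1)(d+1)\}. \tag{7}
$$

In (6) we set $v=0$ when $R=0$. Both gains are locally Lipschitz functions of $(R,f)$, so (5) is a one-layer network. Its solutions are unique and global, and those starting in $\Omega$ remain there.

Put $K=h^{-1}(\mathcal C)$ and $P=h^{-1}(\mathcal G)$. These are compact subsets of $U$. When working on $U$, we write $f,R,v$ for their compositions with $h$. Define

$$W=\frac1{\varphi v},$$

with $W=\infty$ on $K\cup\Sigma$. For $\theta\notin K\cup\Sigma$, the trajectory starting at $h(\theta)$ is

$$
x(t)=h(\theta_t),\qquad\theta_t=\theta+s(t)\omega,\qquad\int_0^{s(t)}W(\theta+s\omega)\,ds=t. \tag{8}
$$

If $x(0)$ is uniform in $\mathcal B$, then $h^{-1}(x(0))$ has a bounded density. It is therefore enough to bound failure probabilities for $\theta$ uniform in $\mathbb T$.

Even if the excursions away from $P$ are short, many trajectories might make one at the same prescribed time. The next lemma rules this out.

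**Lemma 3.** *Let $t>0$, $0<\rho\le b\le1\le S$, $0<\epsilon\le1/2$, $\kappa>0$ and $M\ge\max\{\kappa,1/\rho\}$. Let $H$ be a constant positive definite matrix of trace one. Suppose that, on $P_{3b}\setminus K_\rho$, the function $W$ is $C^3$ and*

$$
\|\nabla W\|\le MW,\qquad\|\nabla^3W\|\le M^3W,\qquad\operatorname{tr}(H\nabla^2W)\ge\kappa^2W. \tag{9}
$$

*Let $\mathcal E$ be the set of $\theta$ such that $\theta+[0,S]\omega$ misses $K_{2\rho}$ and*

$$
\int_0^SW(\theta+s\omega)\,ds\ge t,\qquad\int_0^S(W\mathbf 1_{\mathbb T\setminus P_b})(\theta+s\omega)\,ds\le\epsilon t. \tag{10}
$$

*Then, with $C_n$ depending only on $n$,*

$$
\Pr(\theta\in\mathcal E,\ \theta_t\notin P_{3b})\le C_n\,\frac{S|P_{3b}|}{b}\Big(\frac M\kappa\Big)^3\sqrt\epsilon. \tag{11}
$$

**Proof.** Put $\ell=\kappa^2/(16M^3)$, so that $\ell\le1/(16M)\le\rho$. Partition $\mathbb T$ into equal cubes with diameter in $[\ell/2,\ell]$. Partition $[0,S]$ into equal closed intervals with length in $[b/2,b]$.

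Fix a cube $Q$ that meets $\mathcal E$. Then $Q+[0,S]\omega$ misses $K_\rho$. Call an interval $I$ of the partition *near* if $Q+I\omega$ meets $P_b$. In that case,

$$Q+I\omega\subseteq P_{3b}\setminus K_\rho.$$

Let $N_Q$ be the number of near intervals. Every segment starting in $Q$ spends a length of at least $N_Qb/2$ in $P_{3b}$. Integrating over $\theta$ gives

$$
\sum_Q|Q|N_Q\le 2S|P_{3b}|/b. \tag{12}
$$

For $1\le j\le N_Q$, let $G_j(\theta)$ be the integral of $W(\theta+s\omega)$ over the first $j$ near intervals. These intervals do not depend on $\theta\in Q$. Hence $G_j$ satisfies the three inequalities (9) on $Q$.

Suppose that $\theta\in Q\cap\mathcal E$ and $\theta_t\notin P_{3b}$. By (8) and (10), $s(t)\le S$, and $s(t)$ lies in no near interval. The other intervals contribute at most $\epsilon t$ to the integral in (8). Thus, for some $j\ge1$,

$$
(1-\epsilon)t\le G_j(\theta)\le t. \tag{13}
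$$

Fix $j$ such that (13) holds somewhere in $Q$. The first inequality in (9) gives $t/4\le G_j\le2t$ throughout $Q$. The third gives a unit vector $e$ with $\partial_e^2G_j\ge\kappa^2t/4$ at the center of $Q$. By the second,

$$\partial_e^2G_j\ge\kappa^2t/4-2M^3t\ell=\kappa^2t/8\quad\text{on }Q.$$

Consider a function of one variable whose second derivative is at least $\lambda>0$ on an interval. It takes values in a given interval of length $\eta$ on a set of measure at most $2\sqrt{2\eta/\lambda}$. This follows by treating its two monotone pieces separately.

Consequently, each line parallel to $e$ meets the subset (13) of $Q$ in measure at most $8\sqrt\epsilon/\kappa$. By Fubini's theorem, this subset has volume at most $C_n|Q|\sqrt\epsilon/(\kappa\ell)$. Summing over $j$ and $Q$ and using (12) proves (11). □

**Theorem 1.** *Let $n\ge3$, let $f,g_1,\dots,g_m$ be real analytic, and suppose that $\dim\mathcal C\le n-2$. Then the state of network (5) with gain (6) converges to $\mathcal G$ in density and in probability. Moreover, for almost every $x(0)\in\mathcal B$ and all $\varepsilon,\eta>0$,*

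$$
|\{t\in[0,T]:\operatorname{dist}(x(t),\mathcal G)>\varepsilon\}|=O(T^\eta). \tag{14}
$$

**Proof.** Fix a small $b>0$ with $P_{3b}\subset U$. Constants may depend on $b$. On the compact set $K\cap\{\operatorname{dist}(\cdot,P)\ge b\}$ we have $f>f^*$. We can therefore choose

$$1<a_1<\alpha<\beta<a_2<a(f^*)$$

such that $a(f)\le a_1$ on a neighborhood $O$ of that set. Write

$$F_\alpha(S)=\exp\exp\big((\log S)^\alpha\big),$$

and define $F_\beta$ in the same way. Let $S$ be large and put $\rho=S^{-2}$.

*Step 1: time spent near $P$.* Fix $p\in P$ and let $\delta=(C_0/S)^{1/(n-1)}$. By Proposition 3, every segment of length $S$ contains a piece of length $\delta$ within distance $2\delta$ of $p$. On this piece $R\le C\delta$, so $L\ge c\log S$. Also $a(f)\ge a_2$ there. Hence, for every $\theta$,

$$
\int_0^SW(\theta+s\omega)\,ds\ge c\,\delta\exp\exp\big((c\log S)^{a_2}\big)\ge F_\beta(S). \tag{15}
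$$

*Step 2: time spent elsewhere.* Let $\mathcal A_S$ be the event that $\theta+[0,S]\omega$ misses $(K\cup\Sigma)_{2\rho}$. Proposition 1(c) gives $|(K\cup\Sigma)_r|\le Cr^2$. By (3),

$$
\Pr(\mathcal A_S^c)\le CS\rho=C/S. \tag{16}
$$

Outside $(K\cup\Sigma)_\rho$, Proposition 1(a) and Lemma 2 give $L\le C\log S$ and $1/\varphi\le CS^{2d}$. Outside $O\cup P_b$, the residual is bounded away from zero, so $1/v$ is bounded. Thus, on $\mathcal A_S$,

$$
\int_0^S(W\mathbf 1_{\mathbb T\setminus P_b})(\theta+s\omega)\,ds\le CS^{2d+1}\exp\exp\big((C\log S)^{a_1}\big)\le F_\alpha(S). \tag{17}
$$

*Step 3: convergence in density.* By (16) and the Borel–Cantelli lemma, almost every $\theta$ belongs to $\mathcal A_{2^j}$ for all large $j$. Given a large $T$, choose $j$ such that

$$F_\beta(2^{j-1})\le T<F_\beta(2^j).$$

By (15), $s(T)\le2^j$. By (17), the time spent outside $P_b$ before $T$ is at most $F_\alpha(2^j)$. Since $\alpha<\beta$,

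$$\frac{\log F_\alpha(2^j)}{\log F_\beta(2^{j-1})}\longrightarrow0.$$

Letting $b$ run through a sequence tending to zero proves (14).

*Step 4: the inequalities (9).* Put $q=L^{a(f)}$, so that $\log W=e^q-\log\varphi$. On $P_{3b}\setminus K$,

$$\nabla q=a(f)L^{a(f)-1}\nabla L+L^{a(f)}\log L\;\nabla(a\circ f).$$

Proposition 1(b) gives

$$\|\nabla L\|=\frac{\|\nabla R\|}{R(1+R)}\ge cR^{\vartheta-1},$$

which dominates every power of $L$ as $R\to0$. Direct differentiation gives $|\Delta q|\le CL^3R^{-2}$ for small $R$. In addition, $a(f)$ is bounded below by a constant greater than one.

The constants in these estimates are uniform on a fixed neighborhood of $P$, and $R$ is uniformly small on $P_{3b}$ when $b$ is small. For all sufficiently small $b$, we therefore have

$$\|\nabla q\|\ge1,\qquad|\Delta q|\le R^{-3},\qquad e^q\ge R^{-4}\qquad\text{on }P_{3b}\setminus K.$$

It follows that

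$$\frac{\Delta W}W=\|\nabla\log W\|^2+\Delta\log W\ge\tfrac12e^{2q}-e^qR^{-3}-C\ge n.$$

This is the last inequality in (9), with $H=I/n$ and $\kappa=1$.

On $P_{3b}\setminus K_\rho$ we have $1/R\le S^C$ and $q\le(C\log S)^2$. The derivatives of $\log W$ of orders one to three are therefore bounded by $S^C\exp((C\log S)^2)$. For large $S$, the first two inequalities in (9) hold with $M=\exp((\log S)^3)$.

*Step 5: convergence in probability.* Given a large $t$, define $S$ by $F_\beta(S)=t$, and put $\epsilon=t^{-1/2}$. Then $F_\alpha(S)\le\epsilon t$. By (15) and (17), $\mathcal A_S\subseteq\mathcal E$.

Since $\log S\le\log\log t$, both $S$ and $M$ are $t^{o(1)}$. Lemma 3 and (16) yield

$$\Pr(\theta_t\notin P_{3b})\le C/S+t^{-1/4+o(1)}\longrightarrow0.$$

As $b$ is arbitrarily small, the proof is complete. □

**Corollary 1.** *Let $n\ge2$. There is an autonomous locally Lipschitz network with state $(x,y)\in\mathbb R^n\times\mathbb R$, reading only $J(x)$, with the following property. Suppose that the data are analytic, $f$ is nonconstant, and no $g_i$ vanishes identically. Then, from a uniform initial state in the unit ball of $\mathbb R^{n+1}$, the component $x(t)$ converges to $\mathcal G$ in density and in probability.*

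**Proof.** Use (5) and (6) in dimension $n+1$, with residual $R(x)+y^2$. The proof of Theorem 1 uses only that $f$ is smooth and that the residual is nonnegative, $C^3$ and subanalytic, with a nonempty compact zero set of codimension at least two in the unit ball. It gives convergence to the minimizers of $f$ on that zero set.

Here the zero set is $\mathcal C\times\{0\}$. The set $\mathcal C$ is contained in the zero set of the nonzero analytic function $\|\nabla f\|^2\prod_ig_i$. Thus $\dim\mathcal C\le n-1=(n+1)-2$. □

Gain (6) is extremely small near $\mathcal C$, so that it can overcome degeneracies of unknown order. On regular problems a power law is enough.

**Theorem 2.** *Let $n\ge3$ and $\gamma=1/(2k+4)$, a number depending only on $n$. For each regular problem with minimizer $x^*$, there are $C>0$ and $\eta\in(0,1)$ such that network (5) with gain (7) satisfies*

$$
\Pr\big(\|x(t)-x^*\|>t^{-\gamma}\big)\le Ct^{-\eta},\qquad t\ge1. \tag{18}
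$$

*For almost every $x(0)\in\mathcal B$, the set of $t\in[1,T]$ with $\|x(t)-x^*\|>t^{-\gamma}$ has measure $O(T^{1-\eta/2})$.*

**Proof.** Write $P=\{p\}$ and $A=2k+2a(f^*)$. By (7),

$$
A\ge3n+13,\qquad A-2\ge(n-1)(d+1),\qquad A-1<2k+3. \tag{19}
$$

By Lemma 1, $K$ is finite and $R$ is comparable to $\|\theta-p'\|^2$ near each $p'\in K$. Also $R^{a(f(\theta))-a(f(p'))}\to1$ as $\theta\to p'$. Hence $W$ is comparable to $\|\theta-p'\|^{-2k-2a(f(p'))}$ near $p'$. For some $A'\in(n,A)$, we obtain

$$
W(\theta)\le C\big(\|\theta-p\|^{-A}+\operatorname{dist}(\theta,K)^{-A'}+\operatorname{dist}(\theta,\Sigma)^{-d}\big). \tag{20}
$$

Put $y=\theta-p$ and $B=\nabla^2R(p)$. Near $p$, we have $\|\nabla^j\log W\|\le C\|y\|^{-j}$ for $j=1,2,3$. Taylor's formula also gives

$$\log W=-\tfrac A2\log(y^TBy)+r(y),\qquad\nabla^jr(y)=o(\|y\|^{-j})\quad(j=1,2).$$

Since $\Delta\|y\|^{-A}=A(A+2-n)\|y\|^{-A-2}$, a linear change of variables yields

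$$
\frac{\operatorname{tr}(B^{-1}\nabla^2W)}W=\frac{A(A+2-n)+o(1)}{y^TBy}. \tag{21}
$$

For large $t$ and a small $\eta>0$, to be fixed below, set

$$\delta=t^{-1/(A-1)},\quad\Lambda=t^\eta,\quad b=\Lambda\delta,\quad\rho=\delta/\Lambda,\quad S=C_1\delta^{1-n},\quad\epsilon=\Lambda^{n+1-A}.$$

The derivative bounds and (21) give (9), with $H$ proportional to $B^{-1}$, $M=C/\rho$ and $\kappa=c/b$.

We next estimate $\Pr(\mathcal E^c)$. By Proposition 3, every segment of length $S$ passes within $c_1\delta$ of $p$, where $c_1=(C_0/C_1)^{1/(n-1)}$. The integral of $W$ along it is at least $c(c_1\delta)^{1-A}$. Fixing $C_1$ large ensures the first inequality in (10).

By (3), outside an event of probability $C/\Lambda$, the segment misses both $K_{2\rho}$ and $\Sigma_{1/(S\Lambda)}$. For such segments, the last term of (20) contributes at most

$$CS(S\Lambda)^d\le Ct\delta\Lambda^d$$

to the second integral in (10). Restrict the first two terms of (20) to the complements of $P_b$ and $K_\rho$, respectively. Their integral along the segment then has expectation at most

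$$CS\big(b^{n-A}+\rho^{n-A'}\big)\le Ct\big(\Lambda^{n-A}+\delta^{A-A'}\Lambda^{A'-n}\big).$$

For sufficiently small $\eta$, both displayed bounds are at most $Ct\Lambda^{n-A}=C\epsilon t/\Lambda$. Markov's inequality gives $\Pr(\mathcal E^c)\le C/\Lambda$.

Lemma 3 and (19) now imply

$$\Pr(\|\theta_t-p\|>3b)\le C/\Lambda+C\Lambda^{n-1}\Lambda^6\Lambda^{(n+1-A)/2}\le C/\Lambda.$$

If also $\eta<1/(2k+3)-\gamma$, then $b=o(t^{-\gamma})$. Since $h$ is Lipschitz near $p$, this proves (18).

Finally, by (18), the integral of $t^{\eta/2-1}$ over the exceptional times $t\ge1$ has finite expectation. It is therefore finite almost surely, which gives the last assertion. □

**Remark 1.** Unlike (2), network (5) has no penalty parameter to estimate. The accuracy exponent $\gamma$ does not depend on the barriers between minima. The constant $C$ and the exponent $\eta$ do depend on the problem, and our value of $\eta$ is small when another critical value is close to $f^*$.

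## 5. Solvability limits

All counterexamples in this section use the constraints $g_1(x)=\|x\|^2-1/4$ and $g_i\equiv-1$ for $i>1$. Let $\mathcal D=\{\|x\|<1/2\}$.

**Lemma 4.** *Let $f$ be smooth, let $E$ be compact, and let $O\subseteq\mathcal D\setminus E$ be a nonempty open set. There are polynomials, arbitrarily close to $f$ on $E$ together with their gradients, that define regular problems with global minimizer in $O$.*

**Proof.** Subtract a sufficiently high bump function supported in $O$. Approximate the result by a polynomial in the $C^1$ norm on a large ball, and then add a small linear term.

By Sard's theorem, almost every linear term makes the objective and its restriction to $\operatorname{bd}\mathcal D$ Morse functions, and makes its gradient nonzero on $\operatorname{bd}\mathcal D$. Almost every linear term also gives a unique minimizer, because the optimal value is concave in that term and hence differentiable almost everywhere. □

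**Theorem 3.** *Let $n\le2$. For every one-layer network there are a regular polynomial problem, an $\varepsilon>0$, and a nonempty open set of initial states in $\mathcal B$ whose trajectories never come within $\varepsilon$ of the global minimizer.*

**Proof.** Suppose that some network violates the assertion. Write $V_f$ for its vector field when the objective is $f$. Take a regular polynomial objective $f_0$. The field $V_{f_0}$ is nonzero at some point of $\mathcal D$, since otherwise no state in $\mathcal D$ would move.

Let $n=2$. After an affine change of coordinates, a small square in $\mathcal D$ around that point becomes $\Pi=[-1,1]^2$, and on it the components of $V=V_{f_0}$ satisfy

$$
V^1>10\,|V^2|. \tag{22}
$$

Let $O$ be the open disc of radius $1/10$ about $(1/2,1/2)$. Lemma 4 gives a regular polynomial objective $f_1$, with minimizer in $O$, such that $V_{f_1}$ satisfies (22) on $\Pi\setminus O$.

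By our supposition, some trajectory of $V_{f_1}$ starting within $1/100$ of $(-1/2,0)$ enters $O$. By (22), it first crosses the transversal $I=\{0\}\times[-1,1]$ at a height below $0.2$, and it leaves $\Pi$ without meeting $\operatorname{cl}O$. Now follow it backward from its first contact with $\operatorname{cl}O$. By (22), it has also crossed $I$ at a height between $0.3$ and $0.7$.

Thus the trajectory has two consecutive crossings of $I$ at distinct points. We apply the usual construction of a closed transversal: tilt the arc between these crossings slightly inside a flow box, close it along $I$, and round the corners. This gives a smooth Jordan curve $E$ that meets $\mathcal D$ and is everywhere transverse to $V_{f_1}$.

One side of $E$ is forward invariant for every field that is sufficiently close to $V_{f_1}$ on $E$. Both sides meet $\mathcal D$. By Lemma 4, we can keep the field that close on $E$ and place the global minimizer on the other side. This contradicts our supposition.

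For $n=1$, apply the last paragraph to $f_0$, taking for $E$ a single point of $\mathcal D$ at which $V_{f_0}\ne0$. □

**Theorem 4.** *For every $n$, no one-layer network converges to $\mathcal G$, in density or in probability, on all polynomial problems with nonconstant objective and the above constraints.*

**Proof.** Suppose that some network does. For $y\in\mathcal D$ and $u\in\mathbb R$, consider $f=u+\|x-y\|^2$. If the field were nonzero at $y$, a flow box would give a neighborhood of $y$ in which every trajectory spends at most $T/2+1$ of the time interval $[0,T]$. This contradicts convergence in density. By Fubini's theorem, it also contradicts convergence in probability.

The field at $y$ depends on the objective only through $f(y)$ and $\nabla f(y)$. Hence, for every objective, all zeros of $\nabla f$ in $\mathcal D$ are equilibria.

Now take $f=(\|x\|^2-1/16)^3$. Its unique minimizer is the origin, and the sphere $\|x\|=1/4$ consists of equilibria. By uniqueness of solutions, no trajectory starting outside this sphere can cross it. □

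Finally, we consider ordinary convergence. A *network with $N$ neurons* has a state $z\in\mathbb R^N$, an output $p_0(z)\in\mathbb R^n$, and dynamics

$$\dot z=\Phi\big(z,J(p_1(z)),\dots,J(p_r(z))\big).$$

The maps $\Phi,p_0,\dots,p_r$ are locally Lipschitz. These maps and the distribution of $z(0)$, which may be a point mass, do not depend on the problem.

Li et al. (2015) work with *almost limits*: a function has almost limit $x^*$ if it spends a finite total time outside each neighborhood of $x^*$. The lower bound holds even for this notion.

**Theorem 5.** *Let $n\ge2$. Suppose that, on every regular problem, a network with $N$ neurons almost surely has a bounded state and an output whose almost limit is the global minimizer. Then $N\ge2n$. For $n\ge3$, some network with $2n+1$ neurons has these properties, with an ordinary limit.*

**Proof.** A bounded trajectory has bounded velocity. Its output is uniformly continuous, so an almost limit of the output is an ordinary limit.

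Fix $y\in\mathcal D\setminus\{0\}$ and the regular objective $f=\|x-y\|^2$. We claim that, almost surely, the closure of the points $p_j(z(t))$, $1\le j\le r$, $t\ge0$, contains $\mathcal D$. The argument is the one of Stephens and Baritompa (1998).

If the claim fails, then, by countability, these points avoid some fixed open ball $O$ with positive probability. We may assume that $\operatorname{cl}O\subset\mathcal D\setminus\{y\}$. Modify $f$ inside $O$ to a smooth Morse function with a unique global minimizer in $O$. The new problem is regular. The trajectories in question are unchanged, so their outputs still converge to $y$, which is a contradiction.

Take a bounded trajectory for which the claim holds and the output converges to $y$. Over a bounded time interval, the curves $p_j(z(t))$ are compact and have measure zero, because $n\ge2$. Hence every $w\in\mathcal D$ is a cluster point of one of these curves as $t\to\infty$. Boundedness gives $\bar z$ and $j$ with $(p_0(\bar z),p_j(\bar z))=(y,w)$. Therefore

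$$(\mathcal D\setminus\{0\})\times\mathcal D\subseteq\bigcup_{j=1}^r(p_0,p_j)(\mathbb R^N).$$

If $N<2n$, the right side has measure zero in $\mathbb R^{2n}$. Thus $N\ge2n$.

For the upper bound, append to the network of Theorem 2 the equations

$$\dot y=\tau(x-y),\qquad\dot\tau=-\tau^2,\qquad y(0)=0,\quad\tau(0)=1.$$

The output is $y(t)=(1+t)^{-1}\int_0^tx(s)\,ds$. It converges to $x^*$ almost surely, because $x$ is bounded and converges to $x^*$ in density. □

## 6. Illustrative examples

**Example 1.** Minimize $x_1$ in $\mathbb R^3$ subject to

$$g(x)=(x_1^2-1)^2+\tfrac12x_1+x_2^2+x_3^2\le0.$$

Zero is a regular value of $g$, and Assumptions 1–3 of Li et al. (2015) hold. The half-space $x_1\ge1/2$ is infeasible, and $\partial g/\partial x_1=-1$ on its boundary. There, network (2) has $\dot x_1=1/\sigma-1$.

For every $\sigma<1$, this half-space is therefore forward invariant under (2). In particular, finite-time feasibility of (2) requires a restriction on the initial state.

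The feasible region lies in the open ball of radius two, and $\mathcal C$ consists of two nondegenerate points on the $x_1$-axis. After rescaling, Theorems 1 and 2 both apply. Their conclusions hold for almost every initial state in that ball, including almost all of those trapped by (2).

**Example 2.** Minimize $x_1$ in $\mathbb R^3$ subject to

$$x_2^2+x_3^2-x_1^3+2x_1^4\le0.$$

The global minimizer is the cusp at the origin, where the constraint gradient vanishes. It is not a KKT point, and it is not an equilibrium of (2) for any $\sigma$. Here $\mathcal C=\{0,(1/2,0,0)\}$. By Theorem 1, network (5) with gain (6) converges to the origin in density and in probability.

## 7. Conclusion

Unimodality is not the solvability limit of deterministic one-layer networks, provided that convergence is understood in density or in probability. With a known bound on the feasible region, a locally Lipschitz one-layer network solving all regular problems exists if and only if $n\ge3$. In these dimensions, one layer also handles degenerate analytic problems whose critical set has codimension at least two. Removing that condition costs exactly one hidden neuron. For ordinary convergence on regular problems with $n\ge3$, the least number of neurons is $2n$ or $2n+1$, and we have not determined which. It also remains open whether a one-layer network can combine these global guarantees with fast convergence on convex problems.

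## References

Andersson, M., & Guihéneuf, P.-A. (2022). Historic behaviour vs. physical measures for irrational flows with multiple stopping points. arXiv:2010.08945.

Anosov, D. V. (1974). Existence of smooth ergodic flows on smooth manifolds. *Mathematics of the USSR-Izvestiya*, *8*, 525–552.

Benaïm, M., & Miclo, L. (2024). The asymptotic behavior of fraudulent algorithms. arXiv:2401.12605.

Bian, W., & Xue, X. (2009). Subgradient-based neural networks for nonsmooth nonconvex optimization problems. *IEEE Transactions on Neural Networks*, *20*, 1024–1038.

Bierstone, E., & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, *67*, 5–42.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Bolte, J., Daniilidis, A., & Lewis, A. (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, *17*, 1205–1223.

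Bourgain, J., Golse, F., & Wennberg, B. (1998). On the distribution of free path lengths for the periodic Lorentz gas. *Communications in Mathematical Physics*, *190*, 491–508.

Chiang, T.-S., Hwang, C.-R., & Sheu, S.-J. (1987). Diffusion for global optimization in $\mathbb R^n$. *SIAM Journal on Control and Optimization*, *25*, 737–753.

Coates, D., Melbourne, I., & Talebi, A. (2024). Natural measures and statistical properties of non-statistical maps with multiple neutral fixed points. arXiv:2407.07286.

Dumas, H. S., & Fischler, S. (2021). Filling times for linear flow on the torus with truncated Diophantine conditions: a brief review and new proof. arXiv:2112.11786.

Engquist, B., Ren, K., & Yang, Y. (2022). An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923.

Engquist, B., Ren, K., & Yang, Y. (2023). Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370.

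Forti, M., Nistri, P., & Quincampoix, M. (2006). Convergence of neural networks for programming problems via a nonsmooth Łojasiewicz inequality. *IEEE Transactions on Neural Networks*, *17*, 1471–1486.

Glad, T., & Polak, E. (1979). A multiplier method with automatic limitation of penalty growth. *Mathematical Programming*, *17*, 140–155.

Jongen, H. Th., Jonker, P., & Twilt, F. (1986). Critical sets in parametric optimization. *Mathematical Programming*, *34*, 333–353.

Kirby, R. C. (1969). Stable homeomorphisms and the annulus conjecture. *Annals of Mathematics*, *89*, 575–582.

Kochergin, A. V. (1975). On mixing in special flows over a shifting of segments and in smooth flows on surfaces. *Matematicheskii Sbornik*, *96(138)*, 471–502.

Li, G., Yan, Z., & Wang, J. (2015). A one-layer recurrent neural network for constrained nonconvex optimization. *Neural Networks*, *61*, 10–21.

Mora, G., & Cherruault, Y. (1997). Characterization and generation of α-dense curves. *Computers & Mathematics with Applications*, *33*(9), 83–91.

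Stephens, C. P., & Baritompa, W. (1998). Global optimization requires global information. *Journal of Optimization Theory and Applications*, *96*, 575–588.

Tank, D. W., & Hopfield, J. J. (1986). Simple 'neural' optimization networks: an A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, *33*, 533–541.

Yan, Z., Fan, J., & Wang, J. (2017). A collective neurodynamic approach to constrained global optimization. *IEEE Transactions on Neural Networks and Learning Systems*, *28*, 1206–1215.
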